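# Identifiability of Probit Sparse Latent Class Models at Explicit Parameter Values and with Short Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Culpepper and Liang (2020) proved that a sparse latent class model with $K$ binary attributes is identifiable outside an unspecified null set, under design conditions that require $2K+1$ items. For the probit link we weaken their hypothesis and strengthen their conclusion. Call a parameter *untied* if its structurally distinct linear predictors are nonzero and differ in absolute value. Under either of two design conditions, every untied parameter with rational or algebraic entries is identifiable. Every untied real parameter is identifiable under all but finitely many rescalings of its coefficients. Here identifiability is up to a permutation of the classes, among all latent class models with at most $2^K$ classes. The first design condition is implied by that of Chen et al. The second holds when $K\ge2$ and $K+\log_2K+3$ items each carry all $K$ main effects. For $K\ge2$, a probit test made of $J$ such items is generically identifiable if $(J+1)2^K<2^J$ and almost nowhere identifiable if $(J+1)2^K>2^J$. For other increasing analytic links, we obtain generic identifiability when every $s$ attributes together have main effects in at least $2s+1$ items.

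Key words: sparse latent class models, identifiability, probit link, algebraic independence.

## 1. Introduction

A sparse latent class model (SLCM) explains $J$ binary responses by $K$ binary attributes. Each item follows a binary regression on the attributes and their interactions, and a sparsity matrix $\boldsymbol\Delta$ records which coefficients may be nonzero. Since $\boldsymbol\Delta$ is learned from data, the true parameter has to be distinguished from parameters with every other sparsity matrix.

Theorem 1 of Chen, Culpepper and Liang (2020) does this for almost every parameter. It assumes two disjoint blocks of $K$ items whose main effects can be matched to the attributes, and one further main effect per attribute. Two questions remain.

The first concerns the exceptional set. A statement about almost every parameter does not apply to a given parameter, or to a submodel of lower dimension, such as one with common slopes across items. The second concerns test length. Unrestricted mixtures with $2^K$ classes are generically identifiable from about $K+\log_2K$ items (Casarotti and Mella 2023). That result does not directly apply to a sparse model, which occupies a null set among the unrestricted mixtures.

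We address both questions for the probit link, which Chen et al. use for estimation. The key observation is that linear relations among probit predictors create no homogeneous polynomial relations among the centered response probabilities, unless predictors vanish or agree up to sign. A probit item with only an intercept and $K$ main effects therefore behaves algebraically like an item with $2^K$ free probabilities. By the Siegel–Shidlovskii theorem, the same holds at a single rational coefficient vector, for relations with rational coefficients.

Theorem 1 uses this to prove identifiability at every untied algebraic parameter, under either of two design conditions. Corollary 1 extends generic identifiability to every connected analytic submodel containing such a parameter. Theorem 2 determines the required length of a probit test whose items carry all main effects, apart from one borderline length for $K=4,11,26,\ldots$. Theorem 3 weakens the design conditions of Chen et al. for all increasing analytic links.

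Section 2 sets up the model. Section 3 reviews earlier work, states the results and proves the main theorem. Section 4 discusses what remains open. The other proofs are in the appendices.

## 2. Model

### 2.1. Model Setup

Write $[J]=\{1,\ldots,J\}$ and $r=2^K$. Class $\boldsymbol\alpha\in\{0,1\}^K$ has proportion $\pi_{\boldsymbol\alpha}>0$. Within this class the responses $Y_1,\ldots,Y_J$ are independent, with success probabilities

$$\theta_{j\boldsymbol\alpha}=\Psi(\eta_{j\boldsymbol\alpha}),\qquad \eta_{j\boldsymbol\alpha}=\sum_{S\subseteq[K]}\beta_{j,S}\,\boldsymbol\alpha^S,\qquad \boldsymbol\alpha^S=\prod_{k\in S}\alpha_k. \tag{1}$$

The probit link is $\Psi=\Phi$, the standard normal distribution function.

Let $\boldsymbol B=(\beta_{j,S})$, and let $\boldsymbol\Delta=(\delta_{j,S})$ be a binary matrix of the same size. Intercepts are active, so $\delta_{j,\emptyset}=1$. We abbreviate the subscript $(j,\{k\})$ of a main effect to $(j,k)$. The space $\Omega_{\boldsymbol\Delta}$ consists of all $(\boldsymbol\pi,\boldsymbol B)$ with $\beta_{j,S}=0$ whenever $\delta_{j,S}=0$. If $\Psi$ is defined only on an open interval, the predictors must lie in that interval. In either case $\Omega_{\boldsymbol\Delta}$ is a convex open subset of an affine space, on which we use Lebesgue measure.

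### 2.2. Cells and Ties

Two classes lie in the same *cell* of item $j$ if $\boldsymbol\alpha^S=(\boldsymbol\alpha')^S$ for all $S$ with $\delta_{j,S}=1$. Otherwise the item *distinguishes* them. The predictor $\eta_{j\boldsymbol\alpha}$ is constant on each cell.

An item is *comprehensive* if all $K$ of its main effects are active. Its interactions are arbitrary, so it may have only $K+1$ active coefficients out of $2^K$. Each cell of a comprehensive item is a single class.

**Definition 1.** List one predictor for every pair consisting of an item and one of its cells. The matrix $\boldsymbol B$ is *untied* if the listed numbers are nonzero and have pairwise distinct absolute values.

The tied matrices form a finite union of hyperplanes. Hence almost every $\boldsymbol B$ is untied, and the rational untied matrices are dense.

### 2.3. Centered Moments

Put $z_{j\boldsymbol\alpha}=\theta_{j\boldsymbol\alpha}-1/2$. For $A\subseteq[J]$, let $\boldsymbol Z_A$ be the $2^{|A|}\times r$ matrix with columns $\bigotimes_{j\in A}(1,z_{j\boldsymbol\alpha})^{\mathrm T}$. Its rows are indexed by subsets $y\subseteq A$, and its $(y,\boldsymbol\alpha)$ entry is $\prod_{j\in y}z_{j\boldsymbol\alpha}$. Every minor of $\boldsymbol Z_A$ is therefore a homogeneous polynomial in $\boldsymbol z$. Define

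$$\boldsymbol T_J(\boldsymbol w,\boldsymbol z)=\sum_{\boldsymbol\alpha}w_{\boldsymbol\alpha}\bigotimes_{j=1}^J(1,z_{j\boldsymbol\alpha})^{\mathrm T}. \tag{2}$$

The entries of $\boldsymbol T_J(\boldsymbol\pi,\boldsymbol z)$ are the moments $\mathbb E\prod_{j\in y}(Y_j-1/2)$. Knowing this tensor is equivalent to knowing the response distribution.

The *cell variables* are obtained by treating $z_{j\boldsymbol\alpha}$ as an indeterminate, with one indeterminate for each item and cell. An item set $A$ is *complete* if some $r\times r$ minor of $\boldsymbol Z_A$ is a nonzero polynomial in the cell variables.

A *matching* is a set of $K$ distinct items $j_1,\ldots,j_K$ with $\delta_{j_k,k}=1$ for all $k$. Every matching is complete. Indeed, the substitution $z_{j_k\boldsymbol\alpha}=\alpha_k$ is constant on cells, and it turns $\boldsymbol Z_A$ into a Kronecker power of an invertible $2\times2$ matrix.

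## 3. Identifiability

### 3.1. The Notion of Identifiability

**Definition 2.** A parameter $(\boldsymbol\pi,\boldsymbol B)$ is *identifiable* if every mixture of at most $r$ Bernoulli products with the same response distribution has exactly $r$ classes, and has the same proportions and success probabilities after a permutation of the classes. The space $\Omega_{\boldsymbol\Delta}$ is *generically identifiable* if almost all of its points are identifiable.

The competitors include all SLCMs with at most $K$ attributes, whatever their sparsity matrix or link. All class permutations must be allowed, because the model with every coefficient active can represent any relabeling of the classes. This is also the equivalence that the proof of Chen et al. (2020) delivers. Remark 3 returns to the attribute labels.

### 3.2. Prior Work

In our terminology, Chen et al. (2020) prove generic identifiability for analytic links under two conditions.

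(G1) There are two disjoint matchings.

(G2) Each attribute has an active main effect in an item outside these matchings.

Their proof adapts the method of Allman et al. (2009), which splits the items into three groups and applies the theorem of Kruskal (1977). Gu and Xu (2020, 2021) give corresponding conditions on a $\boldsymbol Q$-matrix. Bowers and Culpepper (2024) extend the three-group condition to arbitrary partitions of the classes, with a free probability in each cell. Zhang, Wang and Gu (2026) start from the same block design and go on to recover the individual attributes. They point out that a generic result for a model with interactions does not cover its main-effect submodel.

Conditions for identifiability at every admissible parameter are known for more special designs. These use items that measure a single attribute (Xu 2017; Xu and Shang 2018) or dyad-complete blocks (Culpepper 2023).

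With $2^K$ classes and binary items, Kruskal's inequality forces $J\ge2K+1$. Shorter tests can suffice when the competitors are restricted to the DINA model (Gu and Xu 2021). They also suffice for a generic unrestricted mixture (Bocci and Chiantini 2013; Casarotti and Mella 2023). We use the last of these results as an ingredient, and transfer it to sparse models and to explicit parameters.

### 3.3. Identifiability Conditions

For $K\ge2$ let

$$m_K=\min\{m\ge1:(m+1)2^K<2^m\}.$$

Then $m_K\le K+\log_2K+2$. For $K=2$ this is seen in Table 1. For $K\ge3$, the integer $d=\lfloor\log_2K\rfloor+2$ satisfies $d\le K$ and $2^d\ge2K+2>K+d+1$.

TABLE 1. Test lengths

| $K$ | 2 | 3 | 4 | 5 | 6 | 8 | 10 | 20 |
|---|---|---|---|---|---|---|---|---|
| $2K+1$ | 5 | 7 | 9 | 11 | 13 | 17 | 21 | 41 |
| $m_K$ | 5 | 6 | 8 | 9 | 10 | 12 | 14 | 25 |

The main theorem needs only one of the following conditions.

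(C1) Any two classes are distinguished by some item $j$ such that $[J]\setminus\{j\}$ contains two disjoint complete sets. These sets may depend on $j$.

(C2) $K\ge2$, and at least $m_K+1$ items are comprehensive.

**Theorem 1.** *Let $\Psi=\Phi$ and suppose that $\boldsymbol\Delta$ satisfies (C1) or (C2). Then $\Omega_{\boldsymbol\Delta}$ is generically identifiable. Moreover, the following hold for every $(\boldsymbol\pi,\boldsymbol B)\in\Omega_{\boldsymbol\Delta}$ with $\boldsymbol B$ untied.*

*(a) If the entries of $\boldsymbol\pi$ and $\boldsymbol B$ are algebraic numbers, then $(\boldsymbol\pi,\boldsymbol B)$ and all nearby points of $\Omega_{\boldsymbol\Delta}$ are identifiable.*

*(b) For arbitrary real entries, $(\boldsymbol\pi,t\boldsymbol B)$ is identifiable for all but finitely many $t>0$. The number of exceptions has a bound that depends only on $\boldsymbol\Delta$.*

*Under (C1), part (a) holds without assuming that $\boldsymbol\pi$ is algebraic, and one finite exceptional set in part (b) serves for all $\boldsymbol\pi$.*

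**Corollary 1** (Submodels). *Let $\Psi=\Phi$ and assume (C1) or (C2). Let $\boldsymbol\xi\mapsto(\boldsymbol\pi(\boldsymbol\xi),\boldsymbol B(\boldsymbol\xi))$ be a real analytic map from a connected open subset of $\mathbb R^d$ into $\Omega_{\boldsymbol\Delta}$. Suppose that its image contains one point with algebraic entries and untied $\boldsymbol B$. Then $(\boldsymbol\pi(\boldsymbol\xi),\boldsymbol B(\boldsymbol\xi))$ is identifiable for almost every $\boldsymbol\xi$.*

For generic identifiability alone, $m_K$ comprehensive items are enough, and this number is essentially optimal.

**Theorem 2** (Test length). *Let $\Psi=\Phi$ and $K\ge2$, and suppose that all $J$ items are comprehensive. If $(J+1)2^K<2^J$, then $\Omega_{\boldsymbol\Delta}$ is generically identifiable. If $(J+1)2^K>2^J$, then almost every point of $\Omega_{\boldsymbol\Delta}$ is non-identifiable.*

The next condition involves only the main effects.

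(H) For every nonempty $S\subseteq[K]$, at least $2|S|+1$ items have an active main effect for some attribute in $S$.

**Theorem 3** (Other links). *Conditions (G1) and (G2) together imply (H), and (H) implies (C1). Suppose that (H) holds and that $\Psi$ is a strictly increasing real analytic map from an open interval into $(0,1)$. Then for almost every $\boldsymbol B$, the parameter $(\boldsymbol\pi,\boldsymbol B)$ is identifiable for all $\boldsymbol\pi$.*

**Remark 1.** Theorem 3 contains Theorem 1 of Chen et al. (2020). None of the sufficiency results uses monotonicity constraints, and all remain true if such constraints are imposed.

**Remark 2.** Equality $(J+1)2^K=2^J$ occurs only for $J=2^s-1$ and $K=2^s-s-1$. Thus Theorem 2 leaves one length undecided for each of $K=4,11,26,\ldots$, and decides all lengths for every other $K\ge2$.

**Remark 3.** For additive models, class labels determine attribute labels by a standard argument. Suppose that an identifiable parameter has predictors $\boldsymbol b+\boldsymbol W\boldsymbol\alpha$ with $\operatorname{rank}\boldsymbol W=K$. An additive competitor with the same link and distribution satisfies $\boldsymbol b+\boldsymbol W\boldsymbol\alpha=\tilde{\boldsymbol b}+\tilde{\boldsymbol W}\sigma(\boldsymbol\alpha)$ for a class permutation $\sigma$. Then $\tilde{\boldsymbol W}$ has rank $K$, so $\sigma$ is an affine symmetry of the cube. It only permutes attributes and reverses some of them. Reversals are excluded if both slope matrices are nonnegative.

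### 3.4. Examples

**Example 1** (A chain). Let $J=2K+1$, and let attribute $k$ have main effects in items $2k-1$, $2k$ and $2k+1$, with no interactions. Condition (H) holds. At this length, (G1)–(G2) and the condition of Bowers and Culpepper (2024) both require an item that distinguishes all classes. They therefore fail for $K\ge3$.

**Example 2** (Few main effects). Let $J=2K+1$ and $\ell=\lceil\log_2(K+1)\rceil$. Take $2\ell+1$ comprehensive items. Give each remaining item only an intercept and all two-way interactions. For such an item, the $K+1$ classes with at most one attribute form one cell, and the other cells are single classes.

Any set of $\ell$ comprehensive items and $K-\ell$ interaction items is complete. To see this, assign distinct words of $\{0,1\}^K$ to the classes, giving those $K+1$ classes words that vanish in the last $K-\ell$ places. Substituting the words for $\boldsymbol z$ respects the cells and yields an invertible Kronecker power with permuted columns. Hence (C1) holds, with $j$ a comprehensive item. Only $O(\log K)$ items have any main effect, whereas (G1)–(G2) require $2K+1$ such items.

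**Example 3** (Common slopes). Let $K\ge2$, let all items be comprehensive, and take

$$\eta_{j\boldsymbol\alpha}=b_j+s_{\boldsymbol\alpha},\qquad b_j=-1+\frac{2^{1-K}j}{2J+1},\qquad s_{\boldsymbol\alpha}=\sum_{k=1}^K2^{1-k}\alpha_k. \tag{3}$$

The $s_{\boldsymbol\alpha}$ are distinct, and $2^{K-1}\eta_{j\boldsymbol\alpha}$ is congruent to $j/(2J+1)$ modulo one. So $\boldsymbol B$ is untied. By Theorem 1(a), this particular probit model with uniform $\boldsymbol\pi$ is identifiable when $J\ge m_K+1$. By Corollary 1, the same lengths give generic identifiability of the probit submodel with common slopes and independent attributes, which has only $J+2K$ parameters.

**Example 4** (The link and the arithmetic hypothesis matter). Use the predictors (3), multiplied by any $t>0$, with the logit link and $J=2K+1$. Conditions (G1)–(G2) hold. Put

$$x_{\boldsymbol\alpha}=e^{ts_{\boldsymbol\alpha}},\qquad v_{\boldsymbol\alpha}=\pi_{\boldsymbol\alpha}\Big/\prod_j(1+e^{tb_j}x_{\boldsymbol\alpha}).$$

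As is familiar from the Rasch model (Lindsay et al. 1991), the probability of success on exactly the items in $y$ is

$$e^{t\sum_{j\in y}b_j}\sum_{\boldsymbol\alpha}v_{\boldsymbol\alpha}x_{\boldsymbol\alpha}^{|y|}.$$

The map from $(\boldsymbol v,\boldsymbol x)$ to the moments $\sum_{\boldsymbol\alpha}v_{\boldsymbol\alpha}x_{\boldsymbol\alpha}^d$, $0\le d\le2r-1$, is a local diffeomorphism. Its Jacobian is a confluent Vandermonde matrix with rescaled columns. Since $J\le2r-2$, the last moment can be varied without changing the response distribution. The model is thus non-identifiable for every $t$, and parts (a) and (b) of Theorem 1 fail for the logit link.

The same probabilities can be written as a probit model with all coefficients active. That representation is untied, because the change from logit to probit predictors is odd and strictly increasing. So untied non-identifiable probit parameters exist, and algebraicity cannot be dropped from part (a).

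### 3.5. Proof of the Main Theorem

We construct a homogeneous polynomial whose nonvanishing guarantees identifiability. The following result, proved in Appendix A, then controls its zeros.

**Theorem 4.** *Let $G$ be a nonzero homogeneous real polynomial in $n$ variables. Let $u_1,\ldots,u_n$ be nonzero real numbers with distinct absolute values, and put*

$$\gamma(t)=G\big(\Phi(tu_1)-\tfrac12,\ldots,\Phi(tu_n)-\tfrac12\big).$$

*(a) If the $u_i$ and the coefficients of $G$ are algebraic, then $\gamma(1)\ne0$.*

*(b) In all cases, the number of real zeros of $\gamma$ is finite and is bounded in terms of $n$ and $\deg G$.*

We need two uniqueness lemmas. The first applies Jennrich's diagonalization argument (Harshman 1970; Leurgans et al. 1993) recursively, allowing a new split of the items at each step.

**Lemma 1.** *Let $\mathcal C$ be a nonempty set of classes, let $\boldsymbol z$ be real, and let $w_{\boldsymbol\alpha}\ne0$ for $\boldsymbol\alpha\in\mathcal C$. Suppose that for any distinct $\boldsymbol\alpha,\boldsymbol\alpha'\in\mathcal C$ there are an item $j$ with $z_{j\boldsymbol\alpha}\ne z_{j\boldsymbol\alpha'}$ and disjoint sets $A,A'\subseteq[J]\setminus\{j\}$ such that the columns indexed by $\mathcal C$ are linearly independent in both $\boldsymbol Z_A$ and $\boldsymbol Z_{A'}$. If*

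$$\sum_{\boldsymbol\alpha\in\mathcal C}w_{\boldsymbol\alpha}\bigotimes_{j=1}^J(1,z_{j\boldsymbol\alpha})^{\mathrm T}=\sum_{i=1}^s\tilde w_i\bigotimes_{j=1}^J(1,\tilde z_{ji})^{\mathrm T},\qquad s\le|\mathcal C|, \tag{4}$$

*then $s=|\mathcal C|$ and the two sides have the same parameters, up to order.*

*Proof.* We use induction on $n=|\mathcal C|$. For $n=1$, the entries indexed by $\emptyset$ and by the single items determine the parameters.

Let $n\ge2$, and choose $j,A,A'$ for some pair of classes in $\mathcal C$. Enlarge $A'$ to $[J]\setminus(A\cup\{j\})$, which only adds rows to $\boldsymbol Z_{A'}$. Let $\boldsymbol U$ and $\boldsymbol V$ consist of the columns of $\boldsymbol Z_A$ and $\boldsymbol Z_{A'}$ indexed by $\mathcal C$. Define $\tilde{\boldsymbol U}$ and $\tilde{\boldsymbol V}$ likewise from the right side of (4). Write $\circ$ for the entrywise product. The two slices of (4) along item $j$ are

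$$\boldsymbol M_0=\boldsymbol U\operatorname{diag}(\boldsymbol w)\boldsymbol V^{\mathrm T}=\tilde{\boldsymbol U}\operatorname{diag}(\tilde{\boldsymbol w})\tilde{\boldsymbol V}^{\mathrm T},$$

$$\boldsymbol M_1=\boldsymbol U\operatorname{diag}(\boldsymbol z_j\circ\boldsymbol w)\boldsymbol V^{\mathrm T}=\tilde{\boldsymbol U}\operatorname{diag}(\tilde{\boldsymbol z}_j\circ\tilde{\boldsymbol w})\tilde{\boldsymbol V}^{\mathrm T}.$$

The matrix $\boldsymbol M_0$ has rank $n$. Hence $s=n$, and the columns of $\boldsymbol U$ and of $\tilde{\boldsymbol U}$ are two bases of the column space of $\boldsymbol M_0$. Define operators on this space by

$$L\boldsymbol U=\boldsymbol U\operatorname{diag}(\boldsymbol z_j),\qquad \tilde L\tilde{\boldsymbol U}=\tilde{\boldsymbol U}\operatorname{diag}(\tilde{\boldsymbol z}_j).$$

Both send $\boldsymbol M_0$ to $\boldsymbol M_1$, so $L=\tilde L$. Each eigenvalue $\tau$ therefore occurs equally often in $\boldsymbol z_j$ and $\tilde{\boldsymbol z}_j$.

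Apply the spectral projector for $\tau$ to the two expressions for $\boldsymbol M_0$, and then tensor with $(1,\tau)^{\mathrm T}$. This gives (4) restricted to the terms with $z_{j\boldsymbol\alpha}=\tau$ and $\tilde z_{ji}=\tau$. The two restricted sums have the same number of terms. That number is less than $n$, because $\boldsymbol z_j$ is not constant on $\mathcal C$. The hypothesis passes to subsets of $\mathcal C$, so induction applies for each $\tau$. □

The second lemma rests on the following theorem of Casarotti and Mella (2023; Theorem 26 in the arXiv version). If $m\ge5$ and $h\le\lfloor2^m/(m+1)\rfloor-1$, then a general sum of $h$ rank-one tensors in $(\mathbb C^2)^{\otimes m}$ has rank $h$, and its decomposition into $h$ rank-one tensors is unique up to order.

**Lemma 2.** *Let $K\ge2$ and $(m+1)r<2^m$. There is a nonzero polynomial $P(\boldsymbol w,\boldsymbol z)$ on $\mathbb C^r\times\mathbb C^{m\times r}$, with rational coefficients and separately homogeneous in $\boldsymbol w$ and $\boldsymbol z$, with the following property. If $P(\boldsymbol w,\boldsymbol z)\ne0$ and $\boldsymbol T_m(\tilde{\boldsymbol w},\tilde{\boldsymbol z})=\boldsymbol T_m(\boldsymbol w,\boldsymbol z)$, then $(\tilde{\boldsymbol w},\tilde{\boldsymbol z})$ is a class permutation of $(\boldsymbol w,\boldsymbol z)$.*

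*Proof.* Since $r\ge4$, the hypothesis forces $m\ge5$. We check that $(r+1)(m+1)\le2^m$.

- If $r\ge m+1$, this follows from $2^m\ge r(m+2)$, which holds because $2^m/r$ is an integer larger than $m+1$.
- If $r\le m$ and $m\ge6$, it follows from $(m+1)^2\le2^m$.
- In the remaining case $m=5$ and $r=4$, it reads $30\le32$.

Thus the theorem of Casarotti and Mella applies with $h=r$.

Let $\mathcal N$ be the set of $(\boldsymbol w,\boldsymbol z)$ whose tensor has a preimage under $\boldsymbol T_m$ other than their class permutations. Terms of the form used in (2) are Zariski dense among the rank-one tensors, and a nonzero term determines its parameters. So $\mathcal N$ misses a nonempty Zariski open set.

The set $\mathcal N$ is a projection of a set described by polynomial equations and inequations over $\mathbb Q$. By Chevalley's theorem, it is a finite union of sets $\{f_1=\cdots=f_a=0,\ f_0\ne0\}$ defined by rational polynomials. No such set is dense, so each nonempty one has a nonzero equation. The product of these equations is a nonzero rational polynomial $P_0$ that vanishes on $\mathcal N$.

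For nonzero scalars $a$ and $c$, replacing $(\boldsymbol w,\boldsymbol z)$ by $(a\boldsymbol w,c\boldsymbol z)$ multiplies entry $y$ of the tensor by $ac^{|y|}$. This replacement therefore preserves $\mathcal N$. Consequently every bihomogeneous component of $P_0$ vanishes on $\mathcal N$. Take $P$ to be a nonzero component. □

**Proposition 1.** *Under (C1) or (C2), there is a rational polynomial $\Gamma(\boldsymbol\pi,\boldsymbol z)$ in the proportions and the cell variables, homogeneous in $\boldsymbol z$, such that*

*(i) $\Gamma(\boldsymbol\pi,\cdot)$ is a nonzero polynomial for every positive $\boldsymbol\pi$;*

*(ii) every parameter in $\Omega_{\boldsymbol\Delta}$ with $\Gamma(\boldsymbol\pi,\boldsymbol z)\ne0$ is identifiable.*

*Under (C1), $\Gamma$ does not involve $\boldsymbol\pi$.*

*Proof.* Assume (C1). For each pair of distinct classes, take the item $j$ and the complete sets $A,A'$ that (C1) provides. Multiply $z_{j\boldsymbol\alpha}-z_{j\boldsymbol\alpha'}$ by a nonzero $r\times r$ minor of $\boldsymbol Z_A$ and by one of $\boldsymbol Z_{A'}$. Let $\Gamma$ be the product of these polynomials over all pairs. It is nonzero and homogeneous, and Lemma 1 gives (ii).

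Assume (C2). Put $m=m_K$, and number the items so that $1,\ldots,m+1$ are comprehensive. The set $[m]$ contains a matching, so $\boldsymbol Z_{[m]}$ has a nonzero $r\times r$ minor $D(\boldsymbol z)$. With $P$ from Lemma 2, define

$$\Gamma(\boldsymbol\pi,\boldsymbol z)=P(\boldsymbol\pi\circ\boldsymbol z_{m+1};\boldsymbol z_1,\ldots,\boldsymbol z_m)\,D(\boldsymbol z).$$

This is homogeneous in $\boldsymbol z$. The entries of $\boldsymbol z_1,\ldots,\boldsymbol z_{m+1}$ are distinct cell variables. For positive $\boldsymbol\pi$, the substitution $\boldsymbol w=\boldsymbol\pi\circ\boldsymbol z_{m+1}$ is invertible, which proves (i).

Suppose that $\Gamma(\boldsymbol\pi,\boldsymbol z)\ne0$, and let $(\tilde{\boldsymbol\pi},\tilde{\boldsymbol z})$ give the same distribution. If the competitor has fewer than $r$ classes, add classes of weight zero. The moments that involve item $m+1$ and any subset of $[m]$ give

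$$\boldsymbol T_m(\tilde{\boldsymbol\pi}\circ\tilde{\boldsymbol z}_{m+1},\tilde{\boldsymbol z})=\boldsymbol T_m(\boldsymbol\pi\circ\boldsymbol z_{m+1},\boldsymbol z).$$

By Lemma 2, we can relabel the competitor so that $\tilde{\boldsymbol z}_j=\boldsymbol z_j$ for $j\le m$. The moments of the items in $[m]$, alone and together with one further item, then give

$$\boldsymbol Z_{[m]}\tilde{\boldsymbol\pi}=\boldsymbol Z_{[m]}\boldsymbol\pi,\qquad \boldsymbol Z_{[m]}(\tilde{\boldsymbol\pi}\circ\tilde{\boldsymbol z}_j)=\boldsymbol Z_{[m]}(\boldsymbol\pi\circ\boldsymbol z_j)\quad(j>m).$$

Since $D(\boldsymbol z)\ne0$, the matrix $\boldsymbol Z_{[m]}$ has independent columns. Hence $\tilde{\boldsymbol\pi}=\boldsymbol\pi$, and then $\tilde{\boldsymbol z}_j=\boldsymbol z_j$ for all $j$. □

*Proof of Theorem 1 and Corollary 1.* Let $\boldsymbol B$ be untied. Apply Theorem 4 with $G=\Gamma(\boldsymbol\pi,\cdot)$ and with $u_1,\ldots,u_n$ the predictors listed in Definition 1. By Proposition 1, $(\boldsymbol\pi,t\boldsymbol B)$ is identifiable whenever $\gamma(t)\ne0$. Both $n$ and $\deg G$ depend only on $\boldsymbol\Delta$, so Theorem 4(b) proves part (b).

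If $\boldsymbol\pi$ and $\boldsymbol B$ are algebraic, then so are the coefficients of $G$ and the $u_i$. Theorem 4(a) gives $\Gamma(\boldsymbol\pi,\boldsymbol z(\boldsymbol B))\ne0$, and this persists in a neighborhood. That proves part (a). Under (C1), $G$ does not depend on $\boldsymbol\pi$, which proves the last sentence of the theorem.

In Corollary 1, the function $\Gamma(\boldsymbol\pi(\boldsymbol\xi),\boldsymbol z(\boldsymbol B(\boldsymbol\xi)))$ is real analytic on a connected open set and is nonzero at one point. Its zero set is therefore null (Mityagin 2015), which proves the corollary. Finally, $\Omega_{\boldsymbol\Delta}$ contains rational untied points, so the corollary applied to $\Omega_{\boldsymbol\Delta}$ itself gives generic identifiability. □

## 4. Discussion

Under (C1) or (C2), a rational probit parameter can be certified as identifiable by checking its predictors for ties. One such check establishes generic identifiability of a whole connected analytic submodel. Example 4 shows that the probit and logit links differ in this respect, although their response curves are numerically close. It also suggests that an identifiable probit model may be poorly conditioned. Our results give no bound on the sample size needed for estimation.

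We have not found a necessary and sufficient condition for arbitrary $\boldsymbol\Delta$. Our results with fewer than $2K+1$ items need comprehensive items, which are sparse in $\boldsymbol\Delta$ but involve every attribute. We do not know whether such short tests can be generically identifiable, in the sense of Definition 2, when each item involves only a few attributes. The equality cases of Remark 2 also remain undecided.

## A. Proof of Theorem 4

Algebraic independence for functions of this type is a classical subject (see Shidlovskii 1989). We derive the form we need from three published results.

**Lemma 3** (Ostrowski 1946; Kolchin 1968). *Let $\mathbb F$ be a field of meromorphic functions on $\mathbb C$ that contains the constants and is closed under differentiation. Let $h_1,\ldots,h_n$ be meromorphic functions with $h_i'\in\mathbb F$. If they are algebraically dependent over $\mathbb F$, then $\sum_ic_ih_i\in\mathbb F$ for some complex constants $c_i$, not all zero.*

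An *$E$-function* is a series $\sum_ka_kx^k/k!$ with algebraic coefficients that satisfies a linear differential equation over $\overline{\mathbb Q}(x)$ and two growth conditions. The conjugates of $a_k$, and the least common denominator of $a_0,\ldots,a_k$, must grow at most exponentially in $k$.

**Lemma 4** (Siegel–Shidlovskii; see Shidlovskii 1989 and Beukers 2006). *Let $\boldsymbol f$ be a vector of $E$-functions with $\boldsymbol f'=\boldsymbol A\boldsymbol f$, where $\boldsymbol A$ has entries in $\overline{\mathbb Q}(x)$. Let $x_0\ne0$ be algebraic and not a pole of $\boldsymbol A$. Then the transcendence degree of the entries of $\boldsymbol f(x_0)$ over $\overline{\mathbb Q}$ equals that of the entries of $\boldsymbol f$ over $\overline{\mathbb Q}(x)$.*

**Lemma 5** (Khovanskii 1991; see Gabrielov and Vorobjov 2004). *Let $h_1,\ldots,h_p$ be real analytic on $\mathbb R$, with each $h_i'$ a real polynomial of degree at most $a$ in $t,h_1,\ldots,h_i$. For any real polynomial of degree at most $d$ in $t,h_1,\ldots,h_p$, the number of connected components of its zero set in $\mathbb R$ is bounded in terms of $p$, $a$ and $d$.*

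Put

$$E(u)=\int_0^ue^{-s^2/2}\,ds,\qquad \lambda_i=u_i^2.$$

The $\lambda_i$ are positive and distinct. We have $\Phi(u)-1/2=cE(u)$, where $c$ is the normalizing constant of the normal density. Homogeneity of $G$ gives

$$\gamma(t)=c^{\deg G}\,G\big(E(u_1t),\ldots,E(u_nt)\big). \tag{5}$$

Because of (5), the arithmetic nature of $c$ plays no role.

### A.1. Independence of the Functions

**Proposition 2.** *The functions $E(u_1t),\ldots,E(u_nt)$ are algebraically independent over*

$$\mathbb F=\mathbb C\big(t,e^{-\lambda_1t^2/2},\ldots,e^{-\lambda_nt^2/2}\big).$$

*Proof.* Choose a $\mathbb Z$-basis $\boldsymbol\mu=(\mu_1,\ldots,\mu_\rho)$ of the additive group generated by the $\lambda_i$. Put $g_l=e^{-\mu_lt^2/2}$, and for $\boldsymbol\nu\in\mathbb Z^\rho$ write $g^{\boldsymbol\nu}=e^{-(\boldsymbol\nu\cdot\boldsymbol\mu)t^2/2}$. The real numbers $\boldsymbol\nu\cdot\boldsymbol\mu$ are distinct. Comparing growth as $t\to+\infty$ shows that the $g^{\boldsymbol\nu}$ are linearly independent over $\mathbb C(t)$. Thus $\mathbb F=\mathbb C(t)(g_1,\ldots,g_\rho)$ is a purely transcendental extension of $\mathbb C(t)$. Also $e^{-\lambda_it^2/2}=g^{\boldsymbol\nu_i}$ for distinct $\boldsymbol\nu_1,\ldots,\boldsymbol\nu_n$.

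Embed $\mathbb F$ in the field of iterated formal Laurent series $\mathbb C(t)((g_1))\cdots((g_\rho))$. The termwise rule

$$a(t)g^{\boldsymbol\nu}\longmapsto\big(a'(t)-(\boldsymbol\nu\cdot\boldsymbol\mu)\,t\,a(t)\big)g^{\boldsymbol\nu}$$

defines a derivation of that field. It agrees with $d/dt$ on $\mathbb C(t)$ and on each $g_l$, hence on all of $\mathbb F$.

Suppose that the proposition is false. By Lemma 3, some $h=\sum_ic_iE(u_it)$ lies in $\mathbb F$, with the $c_i$ not all zero. Its derivative is $\sum_ic_iu_ig^{\boldsymbol\nu_i}$. Choose $i$ with $c_i\ne0$. The coefficient $a\in\mathbb C(t)$ of $g^{\boldsymbol\nu_i}$ in the series for $h$ satisfies

$$a'-\lambda_i\,t\,a=c_iu_i\ne0.$$

A finite pole of $a$ of order $p$ would give the left side a pole of order $p+1$. So $a$ is a nonzero polynomial. The left side then has degree $\deg a+1\ge1$, a contradiction. □

*Proof of Theorem 4(b).* By (5) and Proposition 2, $\gamma$ is not identically zero. It is analytic, so its zeros are isolated. The functions $e^{-\lambda_it^2/2}$, followed by the functions $E(u_it)$, satisfy the hypothesis of Lemma 5 with $p=2n$ and $a=2$. That lemma bounds the number of zeros. □

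### A.2. Independence of the Values

*Proof of Theorem 4(a).* Define

$$f(x)=\sum_{k\ge0}\frac{(-1/2)^k}{2k+1}\,\frac{x^k}{k!}.$$

Then $E(u)=uf(u^2)$ and $2xf'(x)+f(x)=e^{-x/2}$. The numbers $(-1/2)^l/(2l+1)$ with $l\le k$ are bounded by one. They have the common denominator $2^k\operatorname{lcm}(1,\ldots,2k+1)$, which grows at most exponentially. So $f$ is an $E$-function.

Since the $\lambda_i$ are algebraic, $f_i(x)=f(\lambda_ix)$ and $e_i(x)=e^{-\lambda_ix/2}$ are $E$-functions as well. They solve the system

$$f_i'=\frac{e_i-f_i}{2x},\qquad e_i'=-\frac{\lambda_i}{2}e_i\qquad(i=1,\ldots,n),$$

which has no pole at $x=1$.

Let $\rho$ be the dimension of the $\mathbb Q$-span of the $\lambda_i$, and renumber so that $\lambda_1,\ldots,\lambda_\rho$ is a basis. By the growth argument above, $e_1,\ldots,e_\rho$ are algebraically independent over $\mathbb C(x)$. We also have $f_i(t^2)=E(u_it)/(u_it)$. Proposition 2 therefore shows that $f_1,\ldots,f_n$ are algebraically independent over $\mathbb C(x,e_1,\ldots,e_n)$. The $2n$ functions thus have transcendence degree at least $n+\rho$ over $\overline{\mathbb Q}(x)$. By Lemma 4, their values at $x=1$ have transcendence degree at least $n+\rho$ over $\overline{\mathbb Q}$.

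Each $e_i(1)$ has a positive integer power that is a Laurent monomial in $e_1(1),\ldots,e_\rho(1)$. The exponential values therefore contribute at most $\rho$ to this degree. It follows that $f_1(1),\ldots,f_n(1)$ are algebraically independent over $\overline{\mathbb Q}$. So are the numbers $E(u_i)=u_if_i(1)$. Now (5) gives $\gamma(1)\ne0$. □

## B. Proofs of Theorems 2 and 3

### B.1. Proof of Theorem 2

All items are comprehensive, so the $z_{j\boldsymbol\alpha}$ are distinct cell variables. Let $R(\boldsymbol w,\boldsymbol z)$ be any nonzero rational polynomial that is separately homogeneous in $\boldsymbol w$ and $\boldsymbol z$. We claim that

$$R(\boldsymbol\pi,\boldsymbol z(\boldsymbol B))\ne0\quad\text{for almost every }(\boldsymbol\pi,\boldsymbol B)\in\Omega_{\boldsymbol\Delta}. \tag{6}$$

There is a positive rational $\boldsymbol\pi$ for which $R(\boldsymbol\pi,\cdot)$ is a nonzero polynomial. By homogeneity we may scale $\boldsymbol\pi$ to have sum one. For any rational untied $\boldsymbol B$, Theorem 4(a) gives $R(\boldsymbol\pi,\boldsymbol z(\boldsymbol B))\ne0$. The function in (6) is analytic on the connected set $\Omega_{\boldsymbol\Delta}$, so the claim follows.

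If $(J+1)r<2^J$, apply (6) to the polynomial $P$ of Lemma 2 with $m=J$. Competitors with fewer than $r$ classes are covered by adding classes of weight zero. This proves generic identifiability.

Suppose that $(J+1)r>2^J$. Let $q$ be the maximal rank of the Jacobian of $\boldsymbol T_J:\mathbb R^{(J+1)r}\to\mathbb R^{2^J}$, so that $q<(J+1)r$. Let $R$ be a $q\times q$ minor that is not identically zero.

In row $y$ of the Jacobian, the derivative with respect to $w_{\boldsymbol\alpha}$ has bidegree $(0,|y|)$ in $(\boldsymbol w,\boldsymbol z)$. The derivative with respect to $z_{j\boldsymbol\alpha}$ is zero or has bidegree $(1,|y|-1)$. Hence $R$ is separately homogeneous, and (6) applies.

Near a parameter with $R\ne0$, the Jacobian has constant rank $q$. The fiber of $\boldsymbol T_J$ through that parameter is then locally a real manifold of positive dimension. Along it the weights sum to one, since their sum is the entry of the tensor indexed by $\emptyset$. Nearby points have positive weights and success probabilities in $(0,1)$, so they are SLCMs with all coefficients allowed to be active. Only finitely many of them are class permutations of the given parameter, which is therefore non-identifiable. □

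### B.2. Proof of Theorem 3

Under (G1), the two matchings contain $2|S|$ items matched to attributes in $S$. Condition (G2) supplies one more item when $S$ is nonempty. So (H) holds.

Assume (H) and delete any item $j$. Every attribute set $S$ still has main effects in at least $2|S|$ items. Hall's marriage theorem, applied to two copies of each attribute, gives two disjoint matchings in $[J]\setminus\{j\}$. Any two classes differ in some attribute $k$, and are distinguished by any item $j$ with $\delta_{j,k}=1$. Thus (C1) holds, with matchings as the complete sets.

Fix a matching $A=\{j_1,\ldots,j_K\}$. The determinant of $\boldsymbol Z_A$ is analytic in $\boldsymbol B$. Following Chen et al. (2020), we evaluate it where only the intercepts and the matched effects are present. Set all intercepts to a point $b$ in the domain of $\Psi$, set $\beta_{j_k,k}=\varepsilon$ for a small $\varepsilon>0$, and set the other coefficients to zero. Then

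$$\boldsymbol Z_A=\begin{pmatrix}1&1\\ \Psi(b)-\tfrac12&\Psi(b+\varepsilon)-\tfrac12\end{pmatrix}^{\otimes K},$$

which is invertible. Hence $\det\boldsymbol Z_A\ne0$ for almost every $\boldsymbol B$.

There are finitely many matchings. So almost every $\boldsymbol B$ is untied and makes $\boldsymbol Z_A$ invertible for all matchings $A$. For such $\boldsymbol B$, different cells of an item have different success probabilities, because $\Psi$ is strictly increasing. Lemma 1 now gives identifiability for every positive $\boldsymbol\pi$. □
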